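# Distinguishability and Generalization in Weak Indirect Supervision via Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak Indirect Supervision (WIS) builds training sets from sources that cannot output the target labels. Zhang et al. (2022) introduced it together with a label model, PLRM, and two guarantees: a characterization of the unseen labels that PLRM can distinguish, and a generalization bound. Both original proofs are long computations over the model's factors. We give short, self-contained proofs of both. The characterization follows by comparing coefficients in a single log-odds formula. The parameter and risk bounds both follow from one stability lemma for the posterior. We also examine the hypotheses: the characterization needs the model's *unknown* class, and the generalization bound holds under a weaker assumption that, unlike the original one, can be satisfied.

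## 1 Introduction

Weak supervision replaces hand annotation with noisy labeling functions, whose votes are combined by a latent variable model (Ratner et al., 2016). Often the available sources speak about the wrong labels. A detector for "pet" is useful for separating "dog" from "wolf", although it never outputs either. Zhang et al. (2022) handle such sources with the *probabilistic label relation model (PLRM)*, a factor graph built from set relations between labels.

Their theory answers two questions: (1) *how fast does learning converge?* and (2) *when can the model tell two unseen labels apart?* They designate the second answer as their main result (their App. C.4), while the first has the longer proof. We reprove both and keep their theorem numbers.

For the first question, the original argument passes through the factor types once to bound a Hessian, and again to bound the derivatives of a loss. We observe that both computations ask how far a posterior expectation moves when the parameter moves. One covariance inequality answers this for all factors and all test functions.

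For the second question, the difficulty is that a "subsuming" factor is active on every class except its own, which couples the classes. The coupling disappears when each class is compared with the *unknown* class. The resulting log-odds is affine in the latent variables. Its slopes identify the exclusive relations, and its intercept generically identifies the subsumed ones.

**Summary of Contributions.**

- We prove the distinguishability theorem, in both directions, from one formula (App. C).
- We prove the generalization bound, with explicit constants, from one lemma (App. D). Neither proof relies on a result from the earlier papers.
- We show by examples that the *unknown* class cannot be removed, and that our assumptions for the generalization bound can be met (App. E).

## 2 Related Work

**Table 1:** The original proofs and the present ones.

| | Zhang et al. (2022) | This paper |
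|---|---|---|
| Thm. 1: lemmas | six, two of them imported | one |
| Thm. 1: case analyses over factor types | two | none |
| Thm. 1: Hessian of the marginal likelihood | needed | not used |
| Thm. 2: identity analyzed | three-way equality of ratios | one log-odds |
| Thm. 2: blocks of weights solved for | four | one |

**Weak Indirect Supervision:** The model and both theorems are due to Zhang et al. (2022), and we know of no proofs other than theirs. We retain three of their ideas for Theorem 2: exchanging the weights of symmetric labels, varying one latent coordinate at a time, and ending with a linear constraint on the parameter. For Theorem 1 we retain their control of each factor by the variances of its latent variables. Yu et al. (2022) prove identifiability *up to* label swapping for a different model, whereas the question here is whether a swap exists.

**Generalization in Weak Supervision:** Theorem 1 extends a bound of Ratner et al. (2016). Ratner et al. (2019) and Rühling Cachay et al. (2021) pass from parameter error to risk through Lipschitz continuity of the posterior, and we do the same. Our Lipschitz constant shrinks with the posterior variances, which lets the same lemma also prove convergence of the parameters.

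**Latent Variable Optimization:** Setting the curvature of the complete-data likelihood against the stability of the posterior is the strategy of Balakrishnan et al. (2017) for gradient EM. The stochastic gradient recursion is standard (Nemirovski et al., 2009), as is the use of a baseline class in multinomial logit models.

## 3 Preliminary: Weak Indirect Supervision

**Definitions and notations.** There are $k$ *unseen* labels $y_1,\dots,y_k$ and a set $\hat{\mathcal Y}$ of $\hat k$ *seen* labels. Each of $n$ *indirect labeling functions (ILFs)* maps an input $X$ to a seen label in its own label space. We also allow abstention, an output that activates no factor. The vector of outputs is $\hat Y=\hat Y(X)$. The dataset $D$ consists of $m$ independent unlabeled inputs. App. A collects the notation.

**Label Graph.** The relation $t_{il}$ of $y_i$ to a seen label $l$ is *exclusive* ($e$), *overlapping* ($o$), *subsuming* ($sg$) or *subsumed* ($sd$). As sets, these mean that the two labels are disjoint, that they meet with neither containing the other, that $y_i\supsetneq l$, and that $y_i\subsetneq l$. Pairs of seen labels are related in the same way, and distinct unseen labels are exclusive. We call $(t_{il})_l$ the *row* of $y_i$, and write

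$$N_i=\{l: t_{il}\ne e\},\qquad S_i=\{l: t_{il}=sd\}.$$

## 4 Probabilistic Label Relation Model

PLRM has a latent class $Y\in\{y_0,y_1,\dots,y_k\}$ and a latent vector $\bar Y\in\{0,1\}^{\hat k}$ indexed by the seen labels. Here $y_0$ is the *unknown* class of the formal model in Zhang et al. (2022, App. B and C.5). It has no factors of its own. The joint law is

$$P_\Theta(Y,\bar Y,\hat Y)\propto\exp\big(\Theta^\top\Phi(Y,\bar Y,\hat Y)\big),\qquad\Theta\in\mathbb R^M .$$

The factors that involve $Y$ are the following, for $1\le i\le k$.

- For each ILF $a$ and each $l\in N_i$ in its label space, there is a *pseudo accuracy* factor $\mathbf 1\{Y=y_i,\hat Y^a=l\}$, with weight $\alpha_{ial}$.
- For each seen label $l$, there is a *relation* factor with weight $\theta_{il}$, chosen according to $t_{il}$:

$$\begin{aligned}
e&:\ -\mathbf 1\{Y=y_i,\ \bar Y^l=1\}, & o&:\ \mathbf 1\{Y=y_i,\ \bar Y^l=1\},\\
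sg&:\ -\mathbf 1\{Y\ne y_i,\ \bar Y^l=1\}, & sd&:\ -\mathbf 1\{Y=y_i,\ \bar Y^l=0\}.
\end{aligned}$$

The other factors involve only $\bar Y$ and $\hat Y$, and are listed in App. B.

**Learning Objective.** The estimate $\hat\Theta$ is obtained by one pass of stochastic gradient descent (SGD) on the negative log marginal likelihood of $\hat Y$, starting from $\Theta_0$.

**Training an End Model.** The end model has logits $h_W(x)$, one per class, and cross entropy loss $\ell$. Its risk and its noise-aware risk are

$$L(W)=\mathbb E\,\ell(Y,h_W(X)),\qquad L_\Theta(W)=\mathbb E_X\,\mathbb E_\Theta\big[\ell(Y,h_W(X))\mid\hat Y=\hat Y(X)\big].$$

The trained parameter $\hat W$ approximately minimizes $L_{\hat\Theta}$.

**Generalization Error Bound.** The constants $c,H,\chi$ and the true parameter $\Theta^*$ are specified in App. D.2.

**Theorem 1.** *Assume (A1)–(A6), let $m\ge2$, and run SGD with step size $\eta=\log m/(2cm)$. Put $B=\log m+4c^2\|\Theta_0-\Theta^*\|^2/M$. Then*

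$$\mathbb E\|\hat\Theta-\Theta^*\|^2\le\frac{MB}{4c^2m},\qquad \mathbb E\,L(\hat W)-\inf_W L(W)\le\chi+2H\sqrt{\frac Bm}.$$

**Interpreting the Bound.** These are the original rates, $O(M\log m/m)$ and $\chi+O(H\sqrt{\log m/m})$. The original assumptions imply ours. The weakening matters: one original assumption can never hold, so the original statement is vacuous if read literally. Our proof makes no use of that defect (App. D.2 and E.2).

## 5 Distinguishability of Unseen Labels

Fix distinct $i,j\in\{1,\dots,k\}$. Let $\tau$ exchange $y_i$ and $y_j$ and fix the other classes. We write $z$ and $v$ for values of $\bar Y$ and $\hat Y$, and $\Theta>0$ is meant coordinatewise.

**Definition 1 (Distinguishability).** A parameter $\tilde\Theta>0$ is a *swap* of $\Theta>0$ if, for all $y,z,v$,

$$P_\Theta(y\mid z,v)=P_{\tilde\Theta}(\tau y\mid z,v)\qquad\text{and}\qquad P_\Theta(\hat Y=v)=P_{\tilde\Theta}(\hat Y=v).\tag{1}$$

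The labels $y_i,y_j$ are *distinguishable* if almost every $\Theta>0$ has no swap.

**Consistency.** The first hypothesis says that the label graph describes actual sets.

**Definition 2 (Consistent Label Graph).** A label graph is *consistent* if its relations are realized by nonempty sets.

**Informativeness.** The second excludes a source that always supports the same unseen label.

**Definition 3 (Informative ILF).** An ILF is *informative* if, for each unseen label $y_r$, it gives an output outside $N_r$ on some data point.

**Testable Conditions for Distinguishability.** Under these two hypotheses, it suffices to compare two rows.

**Theorem 2.** *Let the label graph be consistent and the ILFs informative. If $t_{il}=t_{jl}$ for all seen labels $l$, then every $\Theta>0$ has a swap. Otherwise, all parameters that have a swap lie in one hyperplane. Hence $y_i$ and $y_j$ are indistinguishable if and only if their rows agree.*

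## 6 Conclusion

Each guarantee for PLRM rests on one property of the model. Distinguishability comes from the affine form of the log-odds against the *unknown* class. Generalization comes from the stability of the posterior, applied once to the gradient and once to the loss.

**Reproducibility Statement.** App. C and D contain the complete proofs. The examples in App. E are not used in them.

## References

S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 2017. arXiv:1408.2156.

A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

A. Ratner, C. De Sa, S. Wu, D. Selsam and C. Ré. Data programming: Creating large training sets, quickly. *NeurIPS*, 2016. arXiv:1605.07723.

A. Ratner, B. Hancock, J. Dunnmon, F. Sala, S. Pandey and C. Ré. Training complex models with multi-task weak supervision. *AAAI*, 2019. arXiv:1810.02840.

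S. Rühling Cachay, B. Boecking and A. Dubrawski. Dependency structure misspecification in multi-source weak supervision models. 2021. arXiv:2106.10302.

P. Yu, T. Ding and S. H. Bach. Learning from multiple noisy partial labelers. *AISTATS*, 2022. arXiv:2106.04530.

J. Zhang, B. Wang, X. Song, Y. Wang, Y. Yang, J. Bai and A. Ratner. Creating training sets via weak indirect supervision. *ICLR*, 2022. arXiv:2110.03484.

---

# Supplementary Materials

App. A and B complete the notation and the model. App. C proves Theorem 2, App. D proves Theorem 1, and App. E tests their hypotheses on examples.

## A Glossary of Symbols

| Symbol | Meaning |
|---|---|
| $y_0$; $y_1,\dots,y_k$ | *unknown* class; unseen labels |
| $z$; $v$ | value of the latent vector $\bar Y$; value of the ILF outputs $\hat Y$ |
| $N_i$; $S_i$ | seen labels that meet $y_i$; seen labels that contain $y_i$ |
| $\theta_{il}$; $\alpha_{ial}$; $\beta_{al}$ | relation, pseudo accuracy and accuracy weights |
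| $M$; $m$; $n$ | numbers of factors, data points and ILFs |
| $U$; $d_U$ | latent bit; bound on the number of factors that use it |

## B Details of the PLRM

Two more families of factors complete $\Phi$.

- For each ILF $a$ and each $l$ in its label space, there is an *accuracy* factor $\mathbf 1\{\bar Y^l=1,\hat Y^a=l\}$, with weight $\beta_{al}$.
- For each pair of seen labels $l<l'$, there is one factor. It equals $-z_lz_{l'}$, $z_lz_{l'}$, $-(1-z_l)z_{l'}$ or $-z_l(1-z_{l'})$ when their relation is $e$, $o$, $sg$ or $sd$, respectively.

Every factor takes values in $\{0,1\}$ or in $\{0,-1\}$.

Call the variables $\mathbf 1\{Y=y_i\}$, $1\le i\le k$, and $\bar Y^l$ the *latent bits*. Once $\hat Y$ is fixed, each factor $\phi$ is a function of a set $I_\phi$ of at most two bits. This set is empty if $\hat Y$ switches the factor off. Since each ILF gives one output, a bit $U$ belongs to at most $d_U$ of these sets, where

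$$d_U=\begin{cases}\hat k+\#\{\text{ILFs whose label space meets }N_i\}, & U=\mathbf 1\{Y=y_i\},\\ k+\hat k-1+\#\{\text{ILFs whose label space contains }l\}, & U=\bar Y^l.\end{cases}$$

## C Proof of Theorem 2

### C.1 The Log-Odds

Put

$$s_i^\Theta(z,v)=\log\frac{P_\Theta(y_i\mid z,v)}{P_\Theta(y_0\mid z,v)}=\Theta^\top\big(\Phi(y_i,z,v)-\Phi(y_0,z,v)\big).$$

Only the factors of $y_i$ change when $Y$ moves from $y_0$ to $y_i$. Its relation factor with $l$ changes by $-z_l$ for type $e$, by $z_l$ for types $o$ and $sg$, and by $z_l-1$ for type $sd$. Therefore

$$s_i^\Theta(z,v)=\sum_{l\in N_i}\theta_{il}z_l-\sum_{l\notin N_i}\theta_{il}z_l-\sum_{l\in S_i}\theta_{il}+\sum_{a:\,v_a\in N_i}\alpha_{iav_a}.\tag{2}$$

### C.2 Necessary Condition: Equal Rows Give a Swap

If the rows agree, then replacing $Y$ by $\tau Y$ exchanges each factor of $y_i$ with the corresponding factor of $y_j$ and fixes the others. Exchange their weights in the same way to obtain $\tilde\Theta>0$. Then $P_{\tilde\Theta}(\tau y,z,v)=P_\Theta(y,z,v)$ for all $y,z,v$, which gives both parts of (1).

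### C.3 Sufficient Condition: Different Rows Give a Hyperplane

Suppose that the rows differ and that $\Theta$ has a swap $\tilde\Theta$. Since $\tau$ fixes $y_0$, (1) gives

$$s_i^\Theta=s_j^{\tilde\Theta}.\tag{3}$$

Compare the coefficients of each $z_l$ using (2). All weights are positive, so

$$N_i=N_j\qquad\text{and}\qquad\tilde\theta_{jl}=\theta_{il}\ \text{ for all }l.$$

Neither row contains $sg$, because a nonempty seen label inside one of the disjoint sets $y_i,y_j$ would belong to exactly one of $N_i,N_j$. The rows can thus differ only by $o$ against $sd$, and so $S_i\ne S_j$.

By informativeness, choose for every ILF $a$ an output $v_a\notin N_i=N_j$. Evaluating (3) at this $v$ and at $z=0$ gives

$$\sum_{l\in S_i}\theta_{il}=\sum_{l\in S_j}\theta_{il}.\tag{4}$$

Since $S_i\ne S_j$, this is a nontrivial linear equation in $\Theta$, and it depends only on the label graph. Its solutions form a hyperplane, which has measure zero. ∎

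## D Proof of Theorem 1

### D.1 Learning Algorithm

Let $\Omega\subseteq\mathbb R^M$ be a closed convex set of feasible parameters containing $\Theta_0$, and let $\Pi$ be the Euclidean projection onto it. The unconstrained algorithm of Zhang et al. is the case $\Omega=\mathbb R^M$.

For $t=0,\dots,m-1$:

1. Take a fresh input $X$ from $D$.
2. Draw a configuration $\omega$ from $P_{\Theta_t}(\,\cdot\mid\hat Y=\hat Y(X))$ and, independently, $\omega'$ from $P_{\Theta_t}$.
3. Set $g_t=\Phi(\omega)-\Phi(\omega')$ and $\Theta_{t+1}=\Pi(\Theta_t+\eta g_t)$.

The output is $\hat\Theta=\Theta_m$. Their Algorithm 1 prints $g_t$ with the opposite sign. We use the sign that descends the objective named in their theorem.

### D.2 Assumptions

There are constants $c,H,\chi>0$ such that:

- **(A1)** For some $\Theta^*\in\Omega$, the pair $(Y,\hat Y(X))$ has the same law as under $P_{\Theta^*}$.
- **(A2)** $Y$ and $X$ are independent given $\hat Y(X)$.
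- **(A3)** $\operatorname{Cov}_\Theta(\Phi)\succeq2cI$ for all $\Theta\in\Omega$.
- **(A4)** For all $\Theta\in\Omega$, with the sum taken over the latent bits,
$$\mathbb E_X\Big[\Big(\sum_Ud_U\operatorname{Var}_\Theta\big(U\mid\hat Y=\hat Y(X)\big)^2\Big)^{1/2}\Big]\le\frac{c}{\sqrt{2M}}.$$
- **(A5)** $\|h_W(x)\|_\infty\le H$ for all $W$ and $x$.
- **(A6)** $\mathbb E\big[L_{\hat\Theta}(\hat W)-\inf_WL_{\hat\Theta}(W)\big]\le\chi$.

Apart from (A3) and the restriction to $\Omega$, these are the assumptions of Zhang et al. If their (A4) is read with the square root outside the expectation, it implies ours by Jensen's inequality.

In place of (A3), they assume an estimator $T$ based on $m$ samples $\omega_1,\dots,\omega_m$ that is unbiased and has covariance at most $I/(2cm)$ for every $\Theta$. This implies (A3) by the Cramér–Rao argument. For a unit vector $u$, differentiate $\mathbb E_\Theta[u^\top T]=u^\top\Theta$ in the direction $u$ and apply Cauchy–Schwarz:

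$$1=\operatorname{Cov}_\Theta\Big(u^\top T,\ \sum_{r=1}^m u^\top\Phi(\omega_r)\Big)\le\Big(\frac{\operatorname{Var}_\Theta(u^\top\Phi)}{2c}\Big)^{1/2}.$$

However, no such estimator exists. The sample space is finite, so $\mathbb E_\Theta T$ is bounded in $\Theta$, a classical obstruction to unbiased estimation. This is why we work with (A3) and, like Ratner et al. (2016), with a feasible set.

### D.3 Proof of Theorem 1

We use the following identity. If $p_s(\omega)\propto p_0(\omega)e^{s\psi(\omega)}$ on a finite set, then differentiating the normalized sum gives

$$\frac{d}{ds}\,\mathbb E_{p_s}f=\operatorname{Cov}_{p_s}(f,\psi).\tag{5}$$

**Lemma 1 (Posterior stability).** *Let $f(x,y,z)$ be bounded and measurable, with $|f(x,y,z)-f(x,y',z')|\le R$ for all $x,y,z,y',z'$. Put $F(\Theta)=\mathbb E_X\mathbb E_\Theta[f(X,Y,\bar Y)\mid\hat Y=\hat Y(X)]$. Under (A4), every $\Theta\in\Omega$ satisfies*

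$$|F(\Theta)-F(\Theta^*)|\le\frac{cR}{\sqrt M}\,\|\Theta-\Theta^*\|.$$

The lemma is proved in App. D.4. We apply it twice.

**Parameter error.** Condition on $\Theta_t$ and put $\Delta=\Theta_t-\Theta^*$. Take $f(x,y,z)=\Delta^\top\Phi(y,z,\hat Y(x))$, for which we may use $R=\sqrt M\|\Delta\|\ge\|\Delta\|_1$. Let $G(\Theta)=\mathbb E_\Theta[\Delta^\top\Phi]$. By (A1), $F(\Theta^*)=G(\Theta^*)$. Hence, by (5), Lemma 1 and (A3),

$$\begin{aligned}
\mathbb E[\Delta^\top g_t\mid\Theta_t]&=F(\Theta_t)-G(\Theta_t)\\
&=F(\Theta_t)-F(\Theta^*)-\int_0^1\operatorname{Var}_{\Theta^*+s\Delta}(\Delta^\top\Phi)\,ds\\
&\le c\|\Delta\|^2-2c\|\Delta\|^2=-c\|\Delta\|^2.
\end{aligned}$$

We have $\|g_t\|^2\le M$, and $\Pi$ does not increase the distance to $\Theta^*$. So $\delta_t=\mathbb E\|\Theta_t-\Theta^*\|^2$ satisfies $\delta_{t+1}\le(1-2c\eta)\delta_t+\eta^2M$. For $0<2c\eta\le1$, summing the geometric series gives

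$$\delta_m\le e^{-2c\eta m}\delta_0+\frac{\eta M}{2c}.\tag{6}$$

At $\eta=\log m/(2cm)$, the right side equals $MB/(4c^2m)$.

**Risk.** By (A1) and (A2), $L=L_{\Theta^*}$. By (A5), the loss $\ell(y,h)=\log\sum_{y'}e^{h_{y'}}-h_y$ varies by at most $2H$ as $y$ varies. Lemma 1 therefore gives, for every $W$,

$$|L_{\hat\Theta}(W)-L(W)|\le\frac{2cH}{\sqrt M}\|\hat\Theta-\Theta^*\|.$$

Apply this to $\hat W$ and to the infimum over $W$. Then (A6) and Jensen's inequality yield

$$\mathbb E\,L(\hat W)-\inf_WL(W)\le\chi+4cH\sqrt{\delta_m/M}\le\chi+2H\sqrt{B/m}.\qquad∎\tag{7}$$

*Remark.* The appendix of Zhang et al. also states the bound in terms of an accuracy $\epsilon$, with $\eta=c\epsilon^2/4$. For $c^2\epsilon^2\le2$, (6) and the first inequality of (7) give their bounds $M\epsilon^2$ and $\chi+4cH\epsilon$ once $m\ge\frac{2}{c^2\epsilon^2}\log\frac{2\delta_0}{M\epsilon^2}$. They print $\epsilon$ in place of $M\epsilon^2$ inside the logarithm. We do not obtain that smaller threshold when $\epsilon<1/M$. The difference does not affect the rates in Theorem 1.

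### D.4 Proof of Lemma 1

Let $\Delta=\Theta-\Theta^*$. Fix $x$ and $s\in[0,1]$, and work under the posterior $P_{\Theta^*+s\Delta}(\,\cdot\mid\hat Y=\hat Y(x))$. Primes denote an independent copy of the latent variables.

A factor $\phi$ differs from $\phi'$ by at most $1$, and only if some bit in $I_\phi$ differs from its copy. A bit $U$ has $P(U\ne U')=2\operatorname{Var}U$. Thus

$$|\operatorname{Cov}(f,\phi)|=\tfrac12\big|\mathbb E(f-f')(\phi-\phi')\big|\le\frac R2\sum_{U\in I_\phi}P(U\ne U')=R\sum_{U\in I_\phi}\operatorname{Var}U.$$

Each $I_\phi$ has at most two elements, and each $U$ lies in at most $d_U$ of these sets. By (5) and Cauchy–Schwarz,

$$\Big|\frac d{ds}\mathbb Ef\Big|\le\|\Delta\|\Big(\sum_\phi\operatorname{Cov}(f,\phi)^2\Big)^{1/2}\le R\|\Delta\|\Big(2\sum_Ud_U(\operatorname{Var}U)^2\Big)^{1/2}.$$

Since $\Theta^*+s\Delta\in\Omega$, (A4) bounds the average of the right side over $x$ by $cR\|\Delta\|/\sqrt M$. Integrating over $s$ proves the lemma. ∎

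## E Examples and Illustrations

### E.1 Theorem 2 Needs the Unknown Class

The main text of Zhang et al. does not mention $y_0$, although their formal model and their proof contain it. If $y_0$ is deleted, the theorem is false.

Take $y_1=\{1,2\}$ and $y_2=\{3,4\}$, with seen labels $A=\{1,2,3\}$, $A'=\{1,3,4\}$ and $C=\{5\}$. Let a single ILF output all three seen labels. The graph is consistent and the ILF is informative. The rows $(sd,o,e)$ and $(o,sd,e)$ differ. Without $y_0$, the log-odds of $y_1$ against $y_2$ is $s_1-s_2$, where $s_i$ is defined by (2).

Given any $\Theta>0$, exchange the pseudo accuracy weights of $y_1$ and $y_2$, and put

$$\tilde\theta_{1l}=\theta_{2l}+\gamma_l,\qquad\tilde\theta_{2l}=\theta_{1l}+\gamma_l,$$

where $\gamma_A=\theta_{1A'}+\theta_{2A'}$, $\gamma_{A'}=\theta_{1A}+\theta_{2A}$ and $\gamma_C=0$. Keep the weights between seen labels. Then $s_2^{\tilde\Theta}-s_1^{\tilde\Theta}$ and $s_1^\Theta-s_2^\Theta$ have the same nonconstant terms. Their constant terms also agree, since $\tilde\theta_{1A}-\tilde\theta_{2A'}=\theta_{2A'}-\theta_{1A}$. So the first part of (1) holds, whatever accuracy weights $\tilde\beta_l$ we choose.

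The unnormalized probability of the output $l$ is $p_l+q_le^{\tilde\beta_l}$, where $p_l,q_l>0$ do not depend on $\tilde\beta$. For large $Z$, the equations $p_l+q_le^{\tilde\beta_l}=Z\,P_\Theta(\hat Y=l)$ have positive solutions. These give the second part of (1), so every $\Theta>0$ has a swap.

The example needs $S_1$ and $S_2$ to be incomparable. Without $y_0$, a swap still gives $s_i^\Theta-s_j^\Theta=s_j^{\tilde\Theta}-s_i^{\tilde\Theta}$, that is, $s_i^{\Theta+\tilde\Theta}=s_j^{\Theta+\tilde\Theta}$. For different rows, App. C.3 then yields $S_i\ne S_j$ and (4) for the positive weights $\Theta+\tilde\Theta$. This is impossible if one of $S_i,S_j$ contains the other. For such pairs, Theorem 2 holds with or without $y_0$. The proof of Theorem 1 holds either way.

### E.2 The Assumptions of Theorem 1 Can Be Met

Take one unseen label and one seen label that overlap. Write $u=\mathbf 1\{Y=y_1\}$ and $z=\bar Y^1$. Each of $n=4r$ ILFs either outputs the seen label ($v_a=1$) or abstains ($v_a=0$). Then $M=2n+1$ and

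$$\Theta^\top\Phi=\theta uz+\sum_av_a(\alpha_au+\beta_az).$$

Define $\Theta^*$ by $\theta=0$ and four groups of $r$ ILFs, with $(e^{\alpha_a},e^{\beta_a})$ equal to $(2,1)$, $(\frac13,1)$, $(1,2)$ and $(1,\frac13)$. Draw the data from $P_{\Theta^*}$ with $X=\hat Y$, so that (A1) and (A2) hold. Since $(1+2)(1+\frac13)=(1+1)^2$, the pair $(u,z)$ is uniform. Given this pair, the $v_a$ are independent, with means in $\{\frac14,\frac12,\frac23\}$.

For a direction $\Delta=(p,q)$, with $p$ the coefficient of $uz$, let $\sigma^2=\operatorname{Var}_{\Theta^*}(\Delta^\top\Phi)$. The conditional variances at $(u,z)=(1,0)$ and $(0,1)$ give $\sigma^2\ge\frac3{64}\|q\|^2$. The triangle inequality for standard deviations gives $\frac{\sqrt3}4|p|\le\sigma+\sqrt{2n}\,\|q\|$. Hence $\operatorname{Cov}_{\Theta^*}(\Phi)\succeq(\kappa/n)I$ for an absolute constant $\kappa>0$.

Thresholding the mean outputs of the first and third groups at $\frac7{12}$ recovers $u$ and $z$. By Hoeffding's inequality, each error probability is at most $e^{-r/72}$. This also bounds each expected posterior variance, so the left side of (A4) at $\Theta^*$ is at most $2\sqrt{n+1}\,e^{-r/72}$.

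With $c=\kappa/(4n)$ and $r$ large, (A3) and (A4) therefore hold strictly at $\Theta^*$. By continuity they hold on a closed ball $\Omega$ around it. Finally, any end model with bounded logits satisfies (A5) and (A6) for suitable $H$ and $\chi$.
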